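# Class Probabilities from the Hinge Loss: Universal Consistency and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The hinge loss is the standard example of a surrogate that classifies without estimating class probabilities. We show that its empirical minimizers nevertheless contain these probabilities. For the Gaussian support vector machine (SVM) and any distribution with a boundedly supported marginal density, the local proportion of inputs inside the margin converges to the odds of the less likely class. This gives consistent estimators that only query whether SVM outputs lie below, inside or above the margin. One of them makes all its queries at the test point. Another uses a single SVM and attains the minimax rate over Hölder classes. The same limit law shows that Platt scaling, and every other monotone recalibration, is inconsistent outside degenerate cases. We also prove a finite sample bound for linear classes and general Lipschitz convex margin losses, and we recover the full label distribution from the Weston–Watkins SVM.

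## 1 Introduction

A classifier is usually trained by minimizing a surrogate loss, and one often wants to read the class probability $\eta(x)=P(Y=1\mid X=x)$ from the result. Mey and Loog (2019) ask to what extent empirical risk minimization (ERM) permits this. They obtain consistency and rates for strictly proper composite losses. In line with the earlier literature, they single out the hinge loss as a surrogate that classifies without implicitly estimating $\eta$. Its conditional risk is minimized at $\operatorname{sign}(2\eta-1)$, and this value retains only the more likely label.

In this paper we show that the probabilities are lost only in the limit. A Gaussian SVM $f_n$ is analytic and cannot equal $1$ on a region. It oscillates around $1$, and optimality dictates what share of the region lies on each side. We prove that, for every Borel set $A$,

$$
P\big(X\in A,\ |f_n(X)|<1\big)\ \longrightarrow\ \int_A\frac{\min(\eta,1-\eta)}{\max(\eta,1-\eta)}\,dP_X . \tag{1}
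$$

Where $\eta=3/4$, for instance, one third of the inputs fall inside the margin. Where $\eta=9/10$, one ninth do.

Excess risk bounds cannot detect this, because arbitrarily small changes of a function near $\pm1$ can alter the left side of (1). We work with the first order conditions of ERM instead. The main difficulty is to transfer them from the sample to the population, since the predictions accumulate exactly where the derivative of the loss jumps.

Our contributions are as follows. In Section 4 we define three estimators, which average the numerator and the denominator of the usual inverse link separately. In Section 5 we prove a $\sqrt{d/n}$ bound for $d$-dimensional linear classes that needs neither strict properness nor a well-specified model. Section 6 contains our main results, on the Gaussian SVM. We prove consistency for all distributions on a cube with a marginal density (Theorem 2), the margin law (1) (Theorem 3), and the minimax rate (Theorem 4). For example, if $f^{(j)}$ is the SVM with regularization parameter $2^{-2^j}$ and $J$ grows logarithmically with $n$, then

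$$
\frac{\#\{j\le J: f^{(j)}(x)>-1\}}{\#\{j\le J: f^{(j)}(x)>-1\}+\#\{j\le J: f^{(j)}(x)<1\}} \tag{2}
$$

is a consistent estimator of $\eta(x)$. We then treat Platt scaling, offsets and the multiclass case. Section 7 discusses the limits of the results.

## 2 Related Work

Estimating $\eta$ through an inverse link goes back at least to Zhang (2004). Reid and Williamson (2010) develop the theory of proper composite losses, and Mey and Loog (2019) combine it with excess risk bounds. Bao and Takatsu (2025) show that a proper loss gives a non-vacuous bound of this kind exactly when it is strictly proper.

For the hinge loss, Bartlett and Tewari (2007) establish a trade-off between sparseness and probability estimation. Bartlett, Jordan and McAuliffe (2006b) conclude that "asymptotically there is no information about the a posteriori class probabilities in the SVM classification outputs"; see also Wahba (2006). The theorems behind this conclusion concern the limiting values of $f_n$, and we do not contradict them. We show that the conclusion does not extend to the position of $f_n$ relative to those values.

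The closest work is Steinwart (2003). He proves that, for analytic universal kernels and sufficiently slowly decreasing regularization, the fraction of support vectors tends to twice the Bayes risk. The idea of combining the optimality conditions with the fact that an analytic function cannot remain on the margin is his. We need a local, out-of-sample and quantitative form of it, with regularization that does not depend on the distribution. Counting residual signs through optimality conditions is classical in quantile regression (Koenker and Bassett, 1978), and Tarr and Imai (2021) interpret SVM dual variables as balancing weights.

Existing methods obtain probabilities from SVMs in two ways. The first fits a monotone map to the scores (Platt, 1999; Zadrozny and Elkan, 2002). The second retrains with many different class weights (Langford and Zadrozny, 2005; Wang, Shen and Liu, 2008; Zeng and Zhang, 2022). Our estimators keep the unweighted hinge loss and use no labels once the SVMs are trained.

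## 3 Preliminaries

We observe an i.i.d. sample $(X_i,Y_i)_{i\le n}$ from $P$ on $\mathcal X\times\{-1,1\}$, with empirical measure $P_n$. We write $Pg$ and $P_ng$ for integrals. The marginal of $X$ is $\mu$, and the Bayes risk is $R^*=\int\min(\eta,1-\eta)\,d\mu$. The norm and distance in $L_2(\nu)$ are $\|\cdot\|_\nu$ and $\operatorname{dist}_\nu$, and $|A|$ is the Lebesgue measure of $A$. The letter $c$ denotes positive absolute constants. Expectations of suprema are outer expectations where necessary.

### 3.1 Margin Losses

We consider losses $\varphi(yf(x))$ with $\varphi\ge0$ convex, nonincreasing and $L$-Lipschitz. Such a loss is classification calibrated exactly when $\varphi'(0)$ exists and is negative (Bartlett, Jordan and McAuliffe, 2006a). We assume this and normalize $\varphi'(0)=-1$. We write $u$ for minus the right derivative of $\varphi$. The hinge loss $\varphi(t)=(1-t)_+$ has $L=1$ and $u(t)=\mathbf 1\{t<1\}$.

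### 3.2 The Gaussian SVM

When we discuss kernels, $\mathcal X=[-1,1]^p$ and $k(x,x')=e^{-\gamma|x-x'|^2}$ with a fixed $\gamma>0$. Other bounded domains are covered by rescaling. The letter $C$ denotes constants that depend only on $p$ and $\gamma$. With $H$ the reproducing kernel Hilbert space of $k$ and $0<\lambda\le1$, the SVM is

$$
f_{n,\lambda}=\arg\min_{f\in H}\ \lambda\|f\|_H^2+P_n(1-yf)_+ .
$$

For $f=f_{n,\lambda}$ the optimality conditions provide numbers $\alpha_i$ with

$$
2\lambda f=\frac1n\sum_i\alpha_iY_i\,k(X_i,\cdot),\qquad \mathbf 1\{Y_if(X_i)<1\}\le\alpha_i\le\mathbf 1\{Y_if(X_i)\le1\}. \tag{3}
$$

The support vectors are the points with $\alpha_i>0$. Comparison with the zero function gives $\lambda\|f\|_H^2\le1$, so

$$
\Big|\frac1n\sum_i\alpha_iY_i\,g(X_i)\Big|\le2\sqrt\lambda\,\|g\|_H\qquad\text{for all }g\in H. \tag{4}
$$

The *resolution* $r(\lambda)$ is the largest integer $r\geq 1$ with $r^r\le1/\lambda$. We will see that the SVM behaves like a polynomial whose degree is of this order. A sequence $\lambda_n$ is *admissible* if $\lambda_n\to0$ and $\log(1/\lambda_n)=o(n^{1/p}\log n)$. In that case $r(\lambda_n)\to\infty$ and $r(\lambda_n)^p/n\to0$. Every sequence $\lambda_n=n^{-a}$ with $a>0$ is admissible.

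### 3.3 Two Inequalities

Brudnyi and Ganzburg (1973) show that a polynomial $q$ of total degree at most $M$ satisfies, for every measurable $E\subset[-1,1]^p$ of positive measure,

$$
\sup_{[-1,1]^p}|q|\le\big(4p\,2^p/|E|\big)^M\sup_E|q| . \tag{5}
$$

We also need a deviation bound that involves only second moments. It is proved in Appendix A.

**Lemma 1.** *Let $\mathbb B$ be the unit ball of a subspace of $L_2(\mu)$ of dimension at most $D$. Let $\mathcal C$ be a class of sets of pairs $(x,y)$ with VC dimension at most $D$, and put $T=\sqrt{n/D}$. Then*

$$
\mathbb E\sup_{g\in\mathbb B}P_n(|g|-T)_+\le3\sqrt{D/n},\qquad 
\mathbb E\sup_{g\in\mathbb B,\,A\in\mathcal C}|(P_n-P)(g\mathbf 1_A)|\le c\sqrt{D/n}.
$$

## 4 Behavior of Averaged Links

For a predictor $f$ define

$$
a_f=u(f),\qquad b_f=u(-f),\qquad w_f=a_f+b_f,\qquad z_f=\eta a_f-(1-\eta)b_f=\eta w_f-b_f .
$$

Then $1\le w_f\le L+1$, and $z_f(x)=\mathbb E[Yu(Yf(X))\mid X=x]$. For a smooth strictly convex loss, $b_f/w_f$ is the usual inverse link applied to $f$. For the hinge loss it takes only three values, as Table 1 shows.

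| Loss | $\varphi(t)$ | $a_f$ | $b_f$ | $b_f/w_f$ |
|---|---|---|---|---|
| Logistic | $2\ln(1+e^{-t})$ | $2/(1+e^{f})$ | $2/(1+e^{-f})$ | $1/(1+e^{-f})$ |
| Hinge | $(1-t)_+$ | $\mathbf 1\{f<1\}$ | $\mathbf 1\{f>-1\}$ | $0$, $1/2$ or $1$ |

*Table 1: The two parts of the inverse link.*

The residual $z_f$ of the hinge loss is therefore not small point-wise. It can still be small on average, which suggests averaging $b_f$ and $w_f$ before dividing.

**Definition 1.**

1. Partition $[-1,1]^p$ into $N^p$ equal cubes, and let $\Pi$ replace a function by its Lebesgue average on each cube. The *cell estimator* is $\hat\eta^{\rm cell}=\Pi b_f/\Pi w_f$.
2. For predictors $f^{(1)},\dots,f^{(J)}$, the *path estimator* is $\hat\eta^{\rm path}=\sum_jb_{f^{(j)}}\big/\sum_jw_{f^{(j)}}$. For the hinge loss this is (2).
3. For a finite measure $\nu$ and a finite-dimensional space $\mathcal G\subset L_2(\nu)$, the *projection estimator* is
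$$
\hat\eta^{\rm proj}=\arg\min_{g\in\mathcal G}\int\big[b_f(1-g)^2+a_fg^2\big]\,d\nu .
$$

For the hinge loss, all three see a predictor only through the sets $\{f<1\}$ and $\{f>-1\}$. In particular, they have no access to the support vectors or their coefficients.

We measure the averages of the residual by the *imbalance*

$$
\Delta_\nu(f,\mathcal G)=\sup\Big\{\Big|\int gz_f\,d\nu\Big|:\ g\in\mathcal G,\ \|g\|_\nu\le1\Big\}.
$$

**Lemma 2.** $\ \|\hat\eta^{\rm proj}-\eta\|_\nu\le\sqrt{L+1}\,\operatorname{dist}_\nu(\eta,\mathcal G)+\Delta_\nu(f,\mathcal G)$.

*Proof.* Let $\bar\eta$ be the projection of $\eta$ onto $\mathcal G$ in $L_2(w_f\,d\nu)$. The bounds on $w_f$ give $\|\bar\eta-\eta\|_\nu\le\sqrt{L+1}\operatorname{dist}_\nu(\eta,\mathcal G)$. The normal equations of $\bar\eta$ and $\hat\eta^{\rm proj}$ give

$$
\int gw_f(\bar\eta-\hat\eta^{\rm proj})\,d\nu=\int g(w_f\eta-b_f)\,d\nu=\int gz_f\,d\nu\qquad(g\in\mathcal G).
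$$

Taking $g=\bar\eta-\hat\eta^{\rm proj}$ and using $w_f\ge1$ yields $\|g\|_\nu\le\Delta_\nu(f,\mathcal G)$. ∎

## 5 Analysis of Convex Loss Functions

We first treat unregularized ERM over a linear space $\mathcal F\subset L_2(\mu)$ of dimension $d$, where the mechanism is easiest to see.

**Assumption A.** Every non-constant $f\in\mathcal F$ satisfies $\mu(f=t)=0$ for all $t\in\mathbb R$.

This holds for spaces of affine, polynomial or real analytic functions on $\mathbb R^p$ whenever $\mu$ has a density.

**Theorem 1.** *Let $\varphi$ be any loss as in Section 3.1, and let Assumption A hold. Let $f_n$ minimize $P_n\varphi(yf)$ over $\mathcal F$, and let $\Omega$ be the event that $f_n$ exists and is not constant. The projection estimator with $f=f_n$, $\mathcal G=\mathcal F$ and $\nu=\mu$ satisfies*

$$
\mathbb E\big[\mathbf 1_\Omega\,\|\hat\eta^{\rm proj}-\eta\|_\mu\big]\le\sqrt{L+1}\,\operatorname{dist}_\mu(\eta,\mathcal F)+cL\sqrt{d/n}.
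$$

*Proof.* Let $S$ be the countable set of $t$ such that $\varphi$ is not differentiable at $t$ or at $-t$. We claim that almost surely no non-constant $f\in\mathcal F$ takes values in $S$ at more than $d$ sample points.

Fix $t_1,\dots,t_{d+1}\in S$ and consider the affine spaces $A_j=\{f\in\mathcal F:f(X_i)=t_i\text{ for }i\le j\}$. If $A_j$ contains a non-constant function, then by Assumption A that function almost surely misses $t_{j+1}$ at $X_{j+1}$, so $A_{j+1}\ne A_j$. A non-constant element of $A_{d+1}$ would thus force $d+1$ drops in dimension, which is impossible. A countable union over values and indices proves the claim.

By optimality there are $\alpha_i\in-\partial\varphi(Y_if_n(X_i))\subset[0,L]$ with $\sum_i\alpha_iY_ig(X_i)=0$ for all $g\in\mathcal F$. On $\Omega$ we have $\alpha_i=u(Y_if_n(X_i))$ with at most $d$ exceptions. Hence, for every $T>0$,

$$
|P_n(yg\,u(yf_n))|\le L\big(Td/n+P_n(|g|-T)_+\big).
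$$

Next, $u(yf)=\int_0^L\mathbf 1\{u(yf)>s\}\,ds$. For each label $y$, the sets that appear here have the form $\{x:yf(x)<t\}\times\{y\}$, and these form a class of VC dimension at most $D=cd$. Since $P(yg\,u(yf_n))=\int gz_{f_n}d\mu$, the two bounds of Lemma 1 give $\mathbb E[\mathbf 1_\Omega\Delta_\mu(f_n,\mathcal F)]\le cL\sqrt{d/n}$. Lemma 2 completes the proof. ∎

**Example: Hinge Loss.** The bound is $\sqrt2\operatorname{dist}_\mu(\eta,\mathcal F)+c\sqrt{d/n}$. Given the marginal, the $d$ coefficients of the classifier thus yield the kind of guarantee one expects from regression on the labels. A minimizer always exists. If some element of $\mathcal F$ has smaller hinge risk than every constant, the probability of $\Omega$ tends to one by the law of large numbers.

## 6 Convergence of the Estimators

We now turn to the Gaussian SVM. From here on the loss is the hinge loss, so $|z_f|\le1$. Unless stated otherwise, we assume only the following.

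**Assumption B.** The marginal $\mu$ has a Lebesgue density $\rho$ on $\mathcal X=[-1,1]^p$.

It follows that $\omega(t)=\sup\{\mu(A):|A|\le t\}$ tends to zero with $t$.

### 6.1 Geometry of the Margin

Let $\mathcal E_r$ be the set of finite sums $\sum_i\kappa_ik(x_i,\cdot)$ with $x_i\in\mathcal X$ and $\sum_i|\kappa_i|\le r^{2r}$. For $r=r(\lambda)\ge3$ we have $1/\lambda<(r+1)^{r+1}\le r^{2r}$, so (3) gives $\pm f_{n,\lambda}\in\mathcal E_r$. The next lemma shows that $\{f<1\}$ is a simple set, however close $f$ is to $1$.

**Lemma 3.** *Let $r\ge r_0(p,\gamma)$ and $f\in\mathcal E_r$, and put $F=e^{\gamma|x|^2}(1-f)$.*

*(a) The equation $f=1$ has at most $6r$ solutions on each axis-parallel segment in $\mathcal X$.*

*(b) For an integer $s\ge1$ put $M=24(s+1)r$ and $\tau=\frac12r^{-M/4}$. There is a polynomial $q$ of total degree at most $M$ with $|F-q|\le\tau$ on $\mathcal X$. The subsets $U=\{q>\tau\}$ and $W=\{|q|\le\tau\}$ of $\mathcal X$ satisfy*

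$$
U\subset\{f<1\}\subset\{f\le1\}\subset U\cup W,\qquad |W|\le6\cdot2^pr^{-s}.
$$

*Proof.* We have

$$
F(x)=e^{\gamma|x|^2}-\sum_i\kappa_i\,e^{2\gamma x\cdot x_i-\gamma|x_i|^2}.
$$

Differentiate $N=6r$ times in one coordinate. The power series of the first term has nonnegative coefficients and only even powers, so its derivative is at least $\gamma^{3r}(6r)!/(3r)!\ge(3\gamma r)^{3r}$. The derivative of the sum has absolute value at most $r^{2r}(2\gamma)^{6r}e^{\gamma p}$ on $\mathcal X$. For large $r$, therefore,

$$
\partial_l^NF\ge1\quad\text{on }\mathcal X,\qquad l=1,\dots,p. \tag{6}
$$

Rolle's theorem gives (a).

For (b), let $q$ be the Taylor polynomial of $F$ at the origin of total degree $M$. For $x\in\mathcal X$, the entire function $\zeta\mapsto F(\zeta x)$ is bounded by $2r^{2r}e^{2\gamma pM}$ on $|\zeta|=\sqrt M$. Cauchy's estimates give

$$
|F(x)-q(x)|\le2r^{2r}e^{2\gamma pM}\sum_{j>M}M^{-j/2}\le2r^{2r}e^{2\gamma pM}M^{-M/2}\le\tau .
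$$

The last step uses $r^{2r}\le r^{M/12}$, $M\ge r$ and $r^{1/6}\ge4e^{2\gamma p}$. The inclusions follow, and also $W\subset\{|F|\le2\tau\}$.

We bound the measure of this set by a standard sublevel argument (see Carbery, Christ and Wright, 1999). Suppose that it meets an axis-parallel segment in length greater than $N\delta$. Then it contains points $t_0<\dots<t_N$ of the segment with gaps at least $\delta$. By (6), the divided difference of $F$ at these points is at least $1/N!$. It is also at most

$$
\sum_{i=0}^N\frac{2\tau}{\delta^N\,i!\,(N-i)!}=\frac{2\tau\,(2/\delta)^N}{N!}.
$$

Hence $\delta\le2(2\tau)^{1/N}=2r^{-s-1}$. Each such intersection thus has length at most $12r^{-s}$, and Fubini's theorem bounds $|W|$. ∎

### 6.2 From the Sample to the Population

Let $\mathcal P_m$ be the polynomials of degree at most $m$ in each variable, and put $\mathcal G_m=e^{-\gamma|x|^2}\mathcal P_m$. To a resolution $r$ we always associate $m=\lfloor r/(2p)\rfloor$. For an integer $s\geq1$ write

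$$
\varepsilon(n,r,s)=\sqrt{(sr)^p/n}+\sqrt{\omega(6\cdot2^pr^{-s})}.
$$

**Lemma 4.** *There is $r_1=r_1(p,\gamma,\mu)$ such that the following holds for $r\ge r_1$ and $s\ge1$.*

*(a) There is a random variable $\Xi$ with $\mathbb E\,\Xi\le C\varepsilon(n,r,s)$ such that*

$$
\Big|\frac1n\sum_{i:Y_i=y}\xi_i\,g(X_i)-P\big(g\,\mathbf 1_{\{h<1\}\times\{y\}}\big)\Big|\le\Xi\,\|g\|_\mu
$$

*for all labels $y$, all $h\in\mathcal E_r$, all $g\in\mathcal G_m$, and all numbers $\xi_i$ with $\mathbf 1\{h(X_i)<1\}\le\xi_i\le\mathbf 1\{h(X_i)\le1\}$.*

*(b) Every $g\in\mathcal G_m$ satisfies $\|g\|_H\le r^{3r/8}\|g\|_\mu$.*

*(c) If $r=r(\lambda)$, then $\mathbb E\,\Delta_\mu(f_{n,\lambda},\mathcal G_m)\le C\varepsilon(n,r,s)+2r^{-r/8}$.*

*If $\rho\le B$, then $r_1$ depends on $\mu$ only through $B$.*

*Proof.* Throughout, let $\|g\|_\mu=1$.

(a) Let $\mathcal C$ consist of the sets $A\times\{y\}$, where $A$ is defined by at most three strict or weak polynomial inequalities of degree at most $M$. Its VC dimension and the dimension of $\mathcal G_m$ are at most $C(sr)^p$. Let $Z$ be the second supremum in Lemma 1 for $\mathcal G_m$ and $\mathcal C$.

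Take $U,W$ from Lemma 3 for $h$, and put $U_y=U\times\{y\}$ and $W_y=W\times\{y\}$. Both $\xi_i$ and $\mathbf 1\{h<1\}$ differ from $\mathbf 1_U$ by at most $\mathbf 1_W$. The quantity to be bounded is therefore at most

$$
|(P_n-P)(g\mathbf 1_{U_y})|+(P_n+P)(|g|\mathbf 1_{W_y}).
$$

The parts of $W_y$ on which $g>0$ and on which $g<0$ belong to $\mathcal C$. So the display is at most $3Z+2P(|g|\mathbf 1_{W_y})\le3Z+2\sqrt{\mu(W)}$. We may take $\Xi=3Z+2\sqrt{\omega(6\cdot2^pr^{-s})}$.

(b) Write $g=e^{-\gamma|x|^2}q$, and fix $v>0$ with $\omega(v)<3/4$. If $\rho\le B$, take $v=1/(2B)$. The set $\{|g|\le2\}$ has $\mu$-measure at least $3/4$, and hence volume at least $v$. By (5), $\|q\|_\infty\le2e^{\gamma p}(4p2^p/v)^{pm}$. Expansion in products of Chebyshev polynomials shows that the absolute values of the monomial coefficients of $q$ sum to at most $C^r\|q\|_\infty$.

Finally, the power series of $e^{2\gamma x\cdot x'}$ gives $k(x,x')=\sum_{\mathbf j}e_{\mathbf j}(x)e_{\mathbf j}(x')$ with $e_{\mathbf j}(x)=\sqrt{(2\gamma)^{|\mathbf j|}/\mathbf j!}\;x^{\mathbf j}e^{-\gamma|x|^2}$. Thus $\|e_{\mathbf j}\|_H\le1$. The monomials of $q$ have $\mathbf j!\le m^{pm}\le r^{r/2}$. Together these bounds give $\|g\|_H\le C_v^{\,r}r^{r/4}$, with $C_v$ depending only on $p,\gamma,v$. This is at most $r^{3r/8}$ for large $r$.

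(c) Apply (a) to each label $y$, with $h=yf_{n,\lambda}$ and $\xi_i=\alpha_i$. This shows that $\int gz_{f_{n,\lambda}}d\mu$ is within $2\Xi$ of $\frac1n\sum_i\alpha_iY_ig(X_i)$. By (4), part (b) and $\sqrt\lambda\le r^{-r/2}$, the latter has absolute value at most $2r^{-r/8}$. ∎

To use test functions outside $\mathcal G_m$, we project them onto it. For every $h$ with $|h|\le1$, which may depend on the sample, this gives

$$
\Big|\int hz_f\,d\mu\Big|\le\Delta_\mu(f,\mathcal G_m)+\operatorname{dist}_\mu(h,\mathcal G_m). \tag{7}
$$

Let $\mathcal S_N$ be the set of Borel functions $h:\mathcal X\to[-1,1]$ that are piecewise constant, with at most $N$ break points, on every axis-parallel segment. The next lemma is proved in Appendix B.

**Lemma 5.** *For every Borel $v:\mathcal X\to[-1,1]$ and $\epsilon>0$ there is $\Lambda$ such that $\operatorname{dist}_\mu(vh,\mathcal G_m)\le\epsilon$ for all $N\ge1$, $h\in\mathcal S_N$ and $m\ge\Lambda N$.*

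### 6.3 Consistency

**Theorem 2.** *Let $P$ be any distribution that satisfies Assumption B.*

*(a) Let $\lambda_n$ be admissible, and let $N_n\to\infty$ with $N_n/r(\lambda_n)\to0$. The cell estimator of $f_{n,\lambda_n}$ with $N=N_n$ satisfies $\mathbb E\int|\hat\eta^{\rm cell}-\eta|\,d\mu\to0$.*

*(b) Let $J_n\to\infty$ with $2^{pJ_n}\le n$. Let $f^{(j)}$ be the SVM with $\lambda=2^{-2^j}$, trained on the same sample for all $j\le J_n$. Then $\mathbb E\|\hat\eta^{\rm path}-\eta\|_\mu^2\to0$.*

*Proof.* (a) We drop the subscript $f$ and write $\|\cdot\|_1$ for the Lebesgue $L_1$-norm. Since $\Pi w\ge1$,

$$
\int|\hat\eta^{\rm cell}-\eta|\,d\mu\le\|\rho\eta\,\Pi w-\rho\,\Pi b\|_1 .
$$

For integrable $v$ and bounded $h$ we have $v\,\Pi h-\Pi(vh)=(v-\Pi v)\Pi h-\Pi((v-\Pi v)h)$. The norm of this function is at most $2\|h\|_\infty\|v-\Pi v\|_1$. The right side above is therefore at most

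$$
\|\Pi(\rho z)\|_1+4\|\rho\eta-\Pi(\rho\eta)\|_1+2\|\rho-\Pi\rho\|_1 .
$$

The last two terms are deterministic and tend to zero. The first equals $\int hz\,d\mu$ with $h=\operatorname{sign}\Pi(\rho z)\in\mathcal S_{N_n}$. Its expectation tends to zero by (7), Lemma 4(c) with $s=1$, and Lemma 5.

(b) Write $J=J_n$, and let $z_j,r_j,m_j$ belong to $f^{(j)}$. Since each $w_{f^{(j)}}\ge1$,

$$
|\hat\eta^{\rm path}-\eta|\le\Big|\frac1J\sum_{j\le J}z_j\Big| .
$$

As in the proof of the Banach–Saks theorem, we show that the summands are nearly orthogonal. The resolution $r_j$ is of exact order $2^j/j$. Hence

$$
r_j^p/n\le C/j^p\quad(j\le J),\qquad r_j/r_i\ge c\,2^{j-i}/(j-i+1)\quad(i<j).
$$

Fix $\epsilon>0$. By Lemma 3(a), $a_{f^{(i)}}$ and $b_{f^{(i)}}$ lie in $\mathcal S_{6r_i}$ for large $i$. Apply Lemma 5 with $v=\eta$ and $v=1-\eta$, and Lemma 4(c) with $s=1$. We obtain $j_0$, independent of $n$, such that

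$$
\operatorname{dist}_\mu(z_i,\mathcal G_{m_j})\le2\epsilon,\qquad\mathbb E\,\Delta_\mu(f^{(j)},\mathcal G_{m_j})\le\epsilon
$$

whenever $i\ge j_0$ and $i+j_0\le j\le J$. The first bound holds for every sample, so (7) gives $\mathbb E|\int z_iz_j\,d\mu|\le3\epsilon$ for these pairs and their reversals. At most $4j_0J$ ordered pairs remain, and each contributes at most $1$. Thus $\mathbb E\|\hat\eta^{\rm path}-\eta\|_\mu^2\le3\epsilon+4j_0/J$. ∎

In (a) one may take $\lambda_n=1/n$ and $N_n=\lceil\sqrt{\log n}\,\rceil$. Part (b) involves no smoothing over inputs and no knowledge of $\mu$. It uses only the SVM outputs at the point $x$ itself.

### 6.4 The Margin Law

Put $\theta=\min(\eta,1-\eta)$. Let $\sigma=1$ where $\eta\ge1/2$ and $\sigma=-1$ elsewhere.

**Theorem 3.** *Let $\lambda_n$ be admissible and $f_n=f_{n,\lambda_n}$. For every bounded Borel function $v$, in probability,*

$$
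\int v\,\mathbf 1\{|f_n|<1\}\,d\mu\to\int v\,\frac{\theta}{1-\theta}\,d\mu,\qquad\mu(\sigma f_n\le-1)\to0 .
$$

*Moreover, the fraction of support vectors tends to $2R^*$ in probability.*

*Proof.* Write $z_n=z_{f_n}$. By (7) and Lemmas 4(c) and 5,

$$
\int vz_n\,d\mu=o_P(1)\qquad\text{for every bounded Borel }v. \tag{8}
$$

Put $V_n=P(yf_n<1)$. Choose functions in $\mathcal G_m$ that tend to $1$ uniformly as $m\to\infty$. Apply Lemma 4(a) to them, once with $\xi_i=\alpha_i$ and once with $\xi_i=\mathbf 1\{\alpha_i>0\}$. It follows that $\frac1n\sum_i\alpha_i$ and the fraction of support vectors both equal $V_n+o_P(1)$.

We next bound $V_n$ from below. Pairing (3) with $f_n$ shows that $\sum_i\alpha_iY_if_n(X_i)\ge0$. Also $\alpha_i(1-Y_if_n(X_i))=(1-Y_if_n(X_i))_+$. With $\bar f_n$ the truncation of $f_n$ to $[-1,1]$, we get

$$
\frac1n\sum_i\alpha_i\ge P_n(1-yf_n)_+\ge1-P_n(y\bar f_n).
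$$

By Lemma 3(b) with $s=1$, $f_n$ is uniformly within $\tau=o(1)$ of a deterministic linear space of dimension at most $Cr(\lambda_n)^p=o(n)$. The truncations of the elements of this space form a bounded VC-subgraph class of dimension $o(n)$, so $(P_n-P)(y\bar f_n)=o_P(1)$. Since $P(y\bar f_n)\le\int|2\eta-1|\,d\mu=1-2R^*$, we conclude that $V_n\ge2R^*-o_P(1)$.

Now let $I_n=\mathbf 1\{\sigma f_n<1\}$ and $O_n=\mathbf 1\{\sigma f_n\le-1\}$. From the definitions,

$$
(1-\theta)I_n=\sigma z_n+\theta-\theta O_n,\qquad V_n=\int\sigma z_n\,d\mu+2R^*-2\int\theta O_n\,d\mu .
$$

The second identity, (8) and the lower bound on $V_n$ give $\int\theta O_n\,d\mu=o_P(1)$ and $V_n\to2R^*$. The first identity then gives

$$
\int vI_n\,d\mu\to\int v\,\frac\theta{1-\theta}\,d\mu . \tag{9}
$$

The integral of $O_n$ over $\{\theta>0\}$ tends to zero because $\int\theta O_n\,d\mu$ does. Its integral over $\{\theta=0\}$ tends to zero by (9), because $O_n\le I_n$. Finally, $\mathbf 1\{|f_n|<1\}=I_n-O_n$. ∎

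### 6.5 Rate of Convergence

We use Jackson's theorem: a function on $\mathcal X$ whose Hölder norm of order $\beta>0$ is at most $B$ lies within uniform distance $C_{p,\beta}Bm^{-\beta}$ of $\mathcal P_m$.

**Theorem 4.** *Let $\rho\le B$, and let $\eta$ have Hölder norm of order $\beta$ at most $B$. Put $r=\lceil n^{1/(2\beta+p)}\rceil$ and $\lambda=r^{-r}$. Form the projection estimator of $f_{n,\lambda}$ with $\mathcal G=\mathcal G_{\lfloor m/2\rfloor}$ in either of the following settings:*

*(i) $\nu=\mu$;*

*(ii) $\nu$ is Lebesgue measure, and $1/\rho$ also has Hölder norm of order $\beta$ at most $B$.*

*Then, with $C'$ and $n_0$ depending only on $p,\gamma,\beta,B$,*

$$
\mathbb E\|\hat\eta^{\rm proj}-\eta\|_\mu\le C'n^{-\beta/(2\beta+p)}\qquad(n\ge n_0).
$$

*Proof.* Write $f=f_{n,\lambda}$. We have $\omega(t)\le Bt$, so Lemma 4(c) with $s=\lceil2\beta\rceil$ gives

$$
\mathbb E\,\Delta_\mu(f,\mathcal G_m)\le C'\big(\sqrt{r^p/n}+r^{-\beta}\big).
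$$

Jackson's theorem for $e^{\gamma|x|^2}\eta$ shows that $\eta$ is uniformly within $C'r^{-\beta}$ of $\mathcal G$. Since $\mathcal G\subset\mathcal G_m$, Lemma 2 proves (i).

In (ii) we have $1/B\le\rho\le B$, so the norms $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ are equivalent. Choose $q\in\mathcal P_{\lfloor m/2\rfloor}$ with $\|q-1/\rho\|_\infty\le C'r^{-\beta}$. For $g\in\mathcal G$ we have $gq\in\mathcal G_m$, and thus

$$
\Big|\int gz_f\,d\nu\Big|=\Big|\int\frac g\rho\,z_f\,d\mu\Big|\le\big(\|q\|_\infty\,\Delta_\mu(f,\mathcal G_m)+C'r^{-\beta}\big)\|g\|_\mu .
$$

This bounds $\Delta_\nu(f,\mathcal G)$, and Lemma 2 applies again. ∎

The rate $n^{-\beta/(2\beta+p)}$ is minimax for estimating $\eta$ from the full labeled sample, already when $\mu$ is uniform (Yang, 1999). In (ii) it is attained from the sets $\{f<1\}$ and $\{f>-1\}$ of one SVM and nothing else. The chosen sequence $\lambda$ is admissible, so the limiting fraction of support vectors of this same SVM is $2R^*$. Sparseness is therefore compatible with rate-optimal probability estimation.

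### 6.6 Averaging vs Platt Scaling

Convergence of $f_n$ to $\pm1$ does not by itself rule out recalibration, because a fitted map could magnify the small deviations from $\pm1$. The margin law rules it out for all monotone maps, even those chosen with knowledge of $P$.

**Corollary 1.** *In the setting of Theorem 3, suppose that $\eta$ is not $\mu$-almost everywhere constant on $G=\{1/2<\eta<1\}$. Then there is $\delta>0$ such that, with probability tending to one, every monotone $\psi:\mathbb R\to[0,1]$ satisfies $\int|\psi(f_n)-\eta|\,d\mu\ge\delta$.*

*Proof.* Let $\psi$ be nondecreasing and put $t=\psi(1)$. On $G$ we have

$$
|\psi(f_n)-\eta|\ge(\eta-t)_+I_n+(t-\eta)_+(1-I_n).
$$

The integral of the right side over $G$ is $1$-Lipschitz in $t$. By (9) it therefore converges in probability, uniformly in $t\in[0,1]$, to

$$
\int_G\Big[(\eta-t)_+\frac{1-\eta}\eta+(t-\eta)_+\frac{2\eta-1}\eta\Big]d\mu .
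$$

This function of $t$ is continuous and, by assumption, positive. Its minimum is thus positive. For nonincreasing $\psi$, exchange $I_n$ and $1-I_n$. ∎

By symmetry the same holds with $G=\{0<\eta<1/2\}$. The corollary covers both Platt scaling and isotonic regression.

### 6.7 Offsets and Atoms

SVMs are often trained with an unpenalized offset, so that $f_n=h_n+t_n$ with $h_n\in H$ and $t_n\in\mathbb R$.

**Corollary 2.** *If $\{\eta>1/2\}$ and $\{\eta<1/2\}$ both have positive $\mu$-measure, then Theorem 2(a), Theorem 3 and Corollary 1 also hold with an offset.*

*Proof.* Now (3) holds with $2\lambda h_n$ on the left, and $\sum_i\alpha_iY_i=0$. Hence (4) and $\sum_i\alpha_iY_if_n(X_i)\ge0$ remain true. Beyond these facts, the three proofs use only the conclusion of Lemma 3(b) for $\pm f_n$ with $s=1$, and any bound on $|W|$ that tends to zero. We verify this conclusion with probability tending to one.

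If both labels occur in the sample, then $|t_n|\le1+\|h_n\|_\infty\le1+1/(2\lambda_n)$, since otherwise shrinking $t_n$ would lower the loss. The growth bound in the proof of Lemma 3(b) therefore persists, and so do $q$ and the inclusions.

Our assumption gives $R^*<\min_yP(Y=y)$. As $H$ is dense in $L_1(\mu)$, some fixed element of $H$ has hinge risk below $2\min_yP(Y=y)$. A function uniformly within $1/r$ of $1$ or of $-1$ has empirical risk at least $(2-1/r)\min_yP_n(Y=y)$. So $\|1\mp f_n\|_\infty\ge1/r$ with probability tending to one, and then $\|q\|_\infty\ge1/(2r)$. Inequality (5) yields $|W|\le4p2^p(2r\tau)^{1/M}\le Cr^{-1/4}$. ∎

**Example: A Point Mass.** Assumption B cannot simply be dropped. Let $\mu$ be concentrated at $x_0$, with $\eta(x_0)>1/2$. Then $f_{n,\lambda}=k(x_0,\cdot)$ as soon as $2P_n(Y=1)-1\ge2\lambda$. For $\lambda_n\to0$ this has probability tending to one, whatever the value of $\eta(x_0)$. No function of the SVM can then be consistent for all these values.

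### 6.8 More Than Two Classes

Let the labels be $1,\dots,K$, and let $\eta(x)$ be the row vector of class probabilities. The SVM of Weston and Watkins (1999) minimizes

$$
\lambda\sum_l\|f_l\|_H^2+P_n\sum_{l\ne y}(1-f_y+f_l)_+ .
$$

For $K\ge3$ this loss is not even classification calibrated (Tewari and Bartlett, 2007; see also Wang and Scott, 2020).

Let $Q(x)$ be the generator of a Markov chain on the labels, with rates $Q_{yl}(x)=\mathbf 1\{f_y(x)-f_l(x)<1\}$ for $l\ne y$ and with zero row sums. Let $\bar Q(x)$ be the average of these matrices over the regularization parameters of Theorem 2(b).

**Theorem 5.** *The generator $\bar Q(x)$ has a unique stationary distribution $\hat\eta(x)$. Under Assumption B, $\mathbb E\int\|\hat\eta(x)-\eta(x)\|_1\,d\mu\to0$.*

*Proof.* In each $Q(x)$, every other label jumps at rate $1$ to a label with maximal score. Hence $\bar Q=\mathbf 1\pi-\mathrm{Id}+Q'$ for a probability row vector $\pi$ and a generator $Q'$. A row vector $v$ with zero sum then satisfies $v\bar Q=-v(\mathrm{Id}-Q')$. The matrix $(\mathrm{Id}-Q')^{-1}=\int_0^\infty e^{-t}e^{tQ'}dt$ is stochastic, so $\|v\|_1\le\|v\bar Q\|_1$. This proves uniqueness and gives $\|\hat\eta-\eta\|_1\le\|\eta\bar Q\|_1$.

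For one SVM, optimality provides numbers $\alpha_{il}$ between the indicators of $f_{Y_i}(X_i)-f_l(X_i)<1$ and of $f_{Y_i}(X_i)-f_l(X_i)\le1$, such that

$$
\frac1n\sum_{i:Y_i=y}\sum_{l\ne y}\alpha_{il}\,g(X_i)-\frac1n\sum_{i:Y_i\ne y}\alpha_{iy}\,g(X_i)=2\lambda\langle f_y,g\rangle_H
$$

for all $y$ and $g\in H$. The absolute values of the kernel coefficients of $f_y-f_l$ thus sum to at most $K/\lambda$, so $f_y-f_l\in\mathcal E_r$ for large $r=r(\lambda)$. Also $\lambda\|f_y\|_H^2\le K$.

The population counterpart of the left side is $-\int g\,(\eta Q)_y\,d\mu$. Parts (a) and (b) of Lemma 4 do not use that there are only two labels, and they give

$$
\mathbb E\sup_{g\in\mathcal G_m,\ \|g\|_\mu\le1}\Big|\int g\,(\eta Q)_y\,d\mu\Big|\le CK\varepsilon(n,r,1)+2\sqrt K\,r^{-r/8}.
$$

By Lemma 3(a), $(\eta Q)_y$ is a sum of $2(K-1)$ functions $\pm\eta_lh$ with $h\in\mathcal S_{6r}$. Up to factors depending on $K$, these are the two properties of $z_j$ used in the proof of Theorem 2(b). That proof now gives $\mathbb E\|(\eta\bar Q)_y\|_\mu^2\to0$ for every $y$. ∎

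## 7 Discussion and Conclusion

Strict properness decides whether a small excess risk forces good probability estimates through a link. It does not decide whether the empirical risk minimizer contains the probabilities. Theorem 1 recovers them for every calibrated, nonincreasing, Lipschitz convex margin loss, provided the fitted function has no flat pieces. For the Gaussian SVM, Theorems 2 to 4 show that the position of the outputs relative to the margin suffices, for every marginal density and, under smoothness, at the minimax rate. Corollary 1 shows that monotone recalibration cannot extract this information.

These results describe what the SVM determines, and we do not propose them as a practical replacement for logistic regression. They concern exact minimizers, and the oscillations around $\pm1$ may fall below the tolerance of a numerical solver. Our constants are large, Theorem 4 uses very small regularization parameters, and we prove no rate for the path estimator. It remains open whether outputs at the test point alone can attain the minimax rate, and how quickly the bandwidth may shrink before the margin law fails.

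## References

- H. Bao and A. Takatsu (2025). Proper losses regret at least 1/2-order. *JMLR* 26.
- P. Bartlett, M. Jordan and J. McAuliffe (2006a). Convexity, classification, and risk bounds. *JASA* 101.
- P. Bartlett, M. Jordan and J. McAuliffe (2006b). Comment on "Support vector machines with applications". arXiv:math/0612821.
- P. Bartlett and A. Tewari (2007). Sparseness vs estimating conditional probabilities: some asymptotic results. *JMLR* 8.
- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Yu. Brudnyi and M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- A. Carbery, M. Christ and J. Wright (1999). Multidimensional van der Corput and sublevel set estimates. *JAMS* 12.
- R. Koenker and G. Bassett (1978). Regression quantiles. *Econometrica* 46.
- J. Langford and B. Zadrozny (2005). Estimating class membership probabilities using classifier learners. *AISTATS*.
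- A. Mey and M. Loog (2019). Consistency and finite sample behavior of binary class probability estimation. arXiv:1908.11823.
- J. Platt (1999). Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. *Advances in Large Margin Classifiers*.
- M. Reid and R. Williamson (2010). Composite binary losses. *JMLR* 11.
- I. Steinwart (2003). Sparseness of support vector machines: some asymptotically sharp bounds. *NIPS* 16.
- A. Tarr and K. Imai (2021). Estimating average treatment effects with support vector machines. arXiv preprint.
- A. Tewari and P. Bartlett (2007). On the consistency of multiclass classification methods. *JMLR* 8.
- A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- G. Wahba (2006). Comment on "Support vector machines with applications". arXiv:math/0612822.
- J. Wang, X. Shen and Y. Liu (2008). Probability estimation for large-margin classifiers. *Biometrika* 95.
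- Y. Wang and C. Scott (2020). Weston-Watkins hinge loss and ordered partitions. arXiv:2006.07346.
- J. Weston and C. Watkins (1999). Support vector machines for multi-class pattern recognition. *ESANN*.
- Y. Yang (1999). Minimax nonparametric classification, Part I: rates of convergence. *IEEE Trans. Inf. Theory* 45.
- B. Zadrozny and C. Elkan (2002). Transforming classifier scores into accurate multiclass probability estimates. *KDD*.
- L. Zeng and H. H. Zhang (2022). Linear algorithms for robust and scalable nonparametric multiclass probability estimation. arXiv:2205.12460.
- T. Zhang (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.* 32.

## A Proof of the Deviation Bound

*Proof of Lemma 1.* Since $(|t|-T)_+\le t^2/(4T)$, we have $P(|g|-T)_+\le\frac14\sqrt{D/n}$ for $g\in\mathbb B$. Expansion in an orthonormal basis shows that the expected Rademacher average of $\mathbb B$ is at most $\sqrt{D/n}$. Symmetrization and contraction then give

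$$
\mathbb E\sup_{g\in\mathbb B}(P_n-P)(|g|-T)_+\le2\sqrt{D/n},
$$

which proves the first bound.

The map $S(g)=\sup_{A\in\mathcal C}|(P_n-P)(g\mathbf 1_A)|$ is a seminorm. Hence $\sup_{\mathbb B}S\le2\max_{\mathcal N}S$ for a $\frac12$-net $\mathcal N\subset\mathbb B$, which we can choose with at most $5^D$ elements. If $g_T$ is the truncation of $g$ to $[-T,T]$, then

$$
S(g)\le S(g_T)+(P_n+P)(|g|-T)_+ ,
$$

and the last term has just been bounded uniformly over $\mathbb B$.

Fix $g\in\mathcal N$. The class $\{g_T\mathbf 1_A:A\in\mathcal C\}$ has envelope $|g_T|$, and its uniform covering numbers relative to this envelope are at most $(c/\epsilon)^{cD}$. The uniform entropy bound gives $\mathbb E\,S(g_T)\le c\sqrt{D/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

The functions in this class are bounded by $T$ and have variance at most $1$. By the inequality of Bousquet (2002), with probability at least $1-e^{-t}$,

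$$
S(g_T)\le2\,\mathbb E\,S(g_T)+c\big(\sqrt{t/n}+Tt/n\big).
$$

Put $t=D\log5+t'$, take a union bound over $\mathcal N$, and integrate over $t'$. Since $TD/n=\sqrt{D/n}$, we obtain $\mathbb E\max_{g\in\mathcal N}S(g_T)\le c\sqrt{D/n}$. ∎

## B Proof of the Approximation Bound

*Proof of Lemma 5.* Let $h\in\mathcal S_N$, and define $\tilde h(t_1,\dots,t_p)=h(\cos t_1,\dots,\cos t_p)$ on the torus. It has at most $2N$ break points on each coordinate circle. A shift by $t$ in one coordinate therefore changes it by at most $C\min(1,N|t|)$ in $L_1$.

Convolve $\tilde h$ in every coordinate with the Fejér kernel of order $j$. This kernel is a probability density on $[-\pi,\pi]$ bounded by $c/(jt^2)$. The result is even in each variable, so it equals $q(\cos t_1,\dots,\cos t_p)$ for some $q\in\mathcal P_j$ with $|q|\le1$ on $\mathcal X$. Split each convolution integral at $|t|=(Nj)^{-1/2}$. Since the Jacobian of the cosine substitution is at most $1$, we get

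$$
\int_{\mathcal X}|h-q|\,dx\le C\sqrt{N/j}.
$$

For every $B>0$ it follows that $\|h-q\|_\mu^2\le2BC\sqrt{N/j}+4\mu(\rho>B)$. Thus $\|h-q\|_\mu\le\epsilon/2$ once $j/N$ exceeds a number that depends only on $\epsilon$, $p$ and $\mu$.

Polynomials are dense in $L_2(\mu)$, so there are $m_0$ and $g_0\in\mathcal G_{m_0}$ with $\|v-g_0\|_\mu\le\epsilon/2$. Take $j=m-m_0$. Then $g_0q\in\mathcal G_m$, and

$$
\|vh-g_0q\|_\mu\le\|v(h-q)\|_\mu+\|(v-g_0)q\|_\mu\le\epsilon
$$

whenever $m/N$ is large enough. ∎
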